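# Exact Sample and Time Thresholds for Feature Learning on Boolean Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Mingard et al. (2025) proposed depth-two discrete fully connected networks (DFCNs) as a model in which the prior, the training dynamics and generalisation can be studied together. Their evidence on trained networks comes from experiments with seven inputs. We solve the trained model asymptotically for a class of targets that includes random DNFs and tribes. Suppose the target has $K$ literals in clauses of width $k$ and is true with probability $p=1-e^{-c}$. At $K\ln n/h(p)$ examples, where $h$ is the binary entropy, the minimum-norm interpolator jumps from having no predictive power to recovering every clause exactly. No learner does better. The Bayesian posterior attains the same threshold under strong weight decay. At fully expressive width and weak decay, it fails even with $2^{0.85n}$ examples. Low-temperature Metropolis training with weight decay $\lambda$ has a transition of its own, at class balance. It finds the target in $e^{(1+o(1))\lambda k}$ steps when $p<1/2$, and in $e^{(1-\ln 2/c+o(1))\lambda K}$ steps when $p>1/2$.

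## 1 Introduction

An account of why an overparameterised network generalises has to answer three questions. *(i) Inductive bias:* how much data makes the target the simplest solution? *(ii) Volume:* when does that solution outweigh all the others in parameter space? *(iii) Dynamics:* how long does local training take to find it? These questions are usually studied in different models, so their answers are hard to compare.

Mingard et al. (2025) gave a model in which all three can be asked at once. Each hidden neuron of a DFCN is a clause of a formula in disjunctive normal form (DNF), and the weight norm measures the length of the formula. They observed that a minimum-norm oracle and a Metropolis sampler with weight decay both learn targets of small DNF complexity, and that the sampler can find the target's own clauses. They described the oracle as Bayes-optimal and read training as posterior sampling. Generalisation bounds for the oracle, and the validity of the Bayesian reading, were left as open directions.

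We answer all three questions, with sharp constants, for targets with a growing number of hidden features.

### 1.1 Our contribution

1. **DNF complexity fixes the sample complexity exactly:** Above an explicit threshold $m^*$, the minimum-norm interpolator is the target formula itself (Theorem 4.1). Below $m^*$ every learner fails (Theorem 4.2). The oracle is optimal although it knows neither the number nor the widths of the clauses.

2. **Weight decay must grow with the width:** At width $M$, the posterior attains $m^*$ once the weight decay is large and exceeds $(\ln M)/k$. For fully expressive networks this value is sharp (Theorem 4.3).

3. **Training time has a transition at class balance:** We determine the logarithm of the Metropolis training time to leading order (Theorem 4.4). If positives are the minority, features are found one at a time. If they are the majority, an explicit fraction of all features must appear together by chance. Reweighting the classes removes this obstruction.

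### 1.2 Related work

Occam bounds give test error $\varepsilon$ from $O(K\ln n/\varepsilon)$ examples (Blumer et al., 1987), but neither a threshold nor recovery of the clauses. Special-purpose algorithms learn random DNFs in polynomial time from polynomially many examples (Jackson et al., 2011; Sellie, 2009). Bronstein et al. (2022) connect norm minimisation in continuous networks with the recovery of read-once DNFs.

Jumps from no learning to perfect learning have a long history in teacher–student models (Györgyi, 1990). The closest rigorous work concerns group testing and sparse perceptrons (Truong et al., 2020; Niles-Weed & Zadik, 2021). We borrow its conditioned first-moment method and its use of entropy increments. There, the student belongs to the teacher's class and agreement depends on a single overlap. Our student is an arbitrary DNF whose clauses may be strongly dependent. Nguyen & Barbier (2026) derive staircases of transitions for wide continuous networks by methods of statistical physics.

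Metropolis lower bounds for planted problems go back to Jerrum (1992). Lovig & Zadik (2024) prove one for group testing near the information threshold. Our barrier persists with unlimited data and comes with a matching upper bound. It limits the view of training as Bayesian sampling (Mingard et al., 2021). Alexander et al. (2025) show that width can harm random interpolators in matrix factorisation.

Our proofs also use the Chen–Stein coupling (Arratia et al., 1989), the first step of the switching lemma (Håstad, 1986), and standard tools of metastability (Bovier & den Hollander, 2015).

## 2 Preliminaries and intuition

### 2.1 DNFs and DFCNs

A *clause* $C$ is a conjunction of $|C|$ literals on distinct variables $\operatorname{var}C$. We identify it with its set of literals and with the event that it fires. Two clauses *meet* if they share a variable, and are *compatible* if they contain no opposite literals. A family $g$ of clauses also denotes their disjunction, and $\|g\|=\sum_{C\in g}(|C|+1)$.

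A DFCN $\theta$ of width $M$ has weights $W^{(1)}\in\{-1,0,1\}^{M\times n}$ and $W^{(2)}\in\{0,1\}^M$. Row $i$ encodes a clause and is *active* if $W^{(2)}_i=1$. The output $f_\theta$ is the disjunction of the active clauses, and $\|\theta\|_1$ counts the non-zero weights. An active empty row always fires, since its bias is $1$. We fix the global negation at $\beta=+1$.

We write $P$ for the uniform measure on $\{0,1\}^n$. The training set $S$ consists of $m$ independent uniform inputs labelled by the target $f$, and $P_S$ is its empirical measure. Entropies are in nats. "With high probability" (w.h.p.) refers to $n\to\infty$.

### 2.2 Spread teachers

Let $k\to\infty$ with $\ln k=o(\ln n)$. Fix $r\ge0$ and $c_0,\dots,c_r>0$, and put $c=\sum_jc_j$.

**Definition 2.1 (Spread teacher).** A *teacher* is a DNF $f$ with $(c_j+o(1))2^{k+j}$ clauses of width $k+j$, for $0\le j\le r$. It has $s$ clauses and $K\sim ks$ literals in total. It is *spread* if every non-empty set $V$ of variables occurs together in at most $\max\{1,sk^{-10|V|}\}$ of its clauses.

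Read-once teachers, such as tribes, are spread. Uniformly random teachers are spread w.h.p. (Lemma A.1), even when $s$ is far larger than $n$. A spread teacher is true with probability $p+o(1)$, where $p=1-e^{-c}$.

For $B\subseteq f$, let $f_B$ be the disjunction of $B$, and let $c(B)=\sum_{T\in B}2^{-|T|}$ be its *mass*.

**Definition 2.2 (Teacher network).** A *teacher network* holds each clause of $f$ in one active row and has all other weights zero.

## 3 Untrained neural networks

We first ask what a network can predict before it has found a feature. Put $d=\lceil9\log_2k\rceil$.

**Definition 3.1 (Imitation).** A clause $C$ *imitates* $T\in f$ if $|C|\le1.3k$ and $C$ uses all but at most $d$ of the variables of $T$.

**Proposition 3.2.** Let $f$ be spread and $\|g\|\le kK$. If no clause of $g$ imitates a member of $B\subseteq f$, then
$$P(g=0,\ f_B=0)=e^{-c(B)}P(g=0)+O(k^{-9}).$$

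*Proof.* See Appendix A. ∎

A clause imitates at most one teacher clause and needs nearly $k$ literals to do so. A network of norm $\rho K$ is therefore almost independent of a fraction $1-\rho$ of the teacher's clauses, however its own clauses are arranged.

## 4 Trained neural networks

### 4.1 Training algorithms

**Min norm oracle.** Return an interpolating network of least $\|\theta\|_1$.

**Posterior.** Sample an interpolating network with probability proportional to $e^{-\lambda\|\theta\|_1}$.

**Metropolis–Hastings.** Fix a class weight $w>0$ and set
$$L_S(\theta)=P_S(f=1,f_\theta=0)+w\,P_S(f=0,f_\theta=1),\qquad E(\theta)=\kappa L_S(\theta)+\lambda\|\theta\|_1 .$$
Propose one of the $D=M(2n+1)$ single-weight changes uniformly, and accept it with probability $\min\{1,e^{-\Delta E}\}$. For $w=1$ this is the full-batch update of Mingard et al. (2025). The population loss is denoted by $L$.

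| Learner | Regime | Outcome |
|---|---|---|
| Any | $m\le(1-\varepsilon)K\ln n/h(p)$ | no better than a constant |
| Oracle, or posterior with strong decay | $m\ge(1+\varepsilon)K\ln n/h(p)$ | every clause recovered |
| Posterior, $M=2^{n-1}$, $\lambda\le0.01$ | $m\le2^{0.85n}$ | predicts True on new inputs |
| Metropolis | $p<1/2$ | $e^{(1+o(1))\lambda k}$ steps |
| Metropolis | $p>1/2$ | $e^{(1-\ln2/c+o(1))\lambda K}$ steps |

*Table 1. Results for a random teacher with $r=0$ and $w=1$. The hypotheses are stated below.*

### 4.2 The oracle attains the optimal threshold

Define
$$\psi(t)=e^{t-c}h(e^{-t}),\qquad t_j=\sum_{i\ge j}c_i,\qquad a_j=\sum_{i\ge j}2^ic_i\qquad(0\le j\le r+1).$$
Here $\psi(t)$ is the entropy of a label when clauses of total mass $t$ are unknown and the rest are known. Set
$$G(\alpha)=\max_{0\le j\le r+1}\{a_j-\alpha\psi(t_j)\},\qquad \alpha^*=\max_{0\le j\le r}\frac{a_j}{\psi(t_j)},\qquad m^*=\alpha^*2^kk\ln n .$$
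For $r=0$ this gives $m^*\sim K\ln n/h(p)$.

**Theorem 4.1 (Exact recovery).** Fix $\varepsilon>0$. Let $f$ be any spread teacher, $M\ge s$ and $m\ge(1+\varepsilon)m^*$. W.h.p. the interpolating networks of least norm are exactly the teacher networks.

**Theorem 4.2 (Optimality).** Let $f$ be a uniformly random teacher with the prescribed widths, or, if $K\le n$, a uniformly random read-once one. Let $m=\lfloor\alpha2^kk\ln n\rfloor$ with $\alpha>0$ fixed, and let $x$ be a fresh input. If the maximum defining $G(\alpha)$ is attained at a single index $j$, then
$$H(f(x)\mid x,S)\to\psi(t_j).$$
For $\alpha<\alpha^*$, the expected test error of every learner is bounded away from zero. If also $r=0$, the mutual information between $(x,S)$ and $f(x)$ tends to zero.

*Proof.* See Appendices B.2 and B.3. ∎

With several widths, the optimal learning curve is a staircase on which shorter clauses are learned first. The oracle becomes exact at its last step.

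### 4.3 Weight decay must offset the width

Under the prior proportional to $e^{-\lambda\|\theta\|_1}$, a given row is active, has width $j$ and fires at a given input with probability
$$\mu_j=\binom nj\frac{e^{-\lambda(j+1)}}{(1+e^{-\lambda})(1+2e^{-\lambda})^n}.$$

**Theorem 4.3 (Posterior).**

(a) Fix $\varepsilon>0$. Let $f$ be spread, $M\ge2s$ and $m\ge(1+\varepsilon)m^*$. Suppose that $\lambda\ge(1+\varepsilon)(\ln M)/k$ and $\lambda/\ln(ns)\to\infty$. Then w.h.p. the active rows of a posterior sample are exactly the clauses of $f$.

(b) Let $f$ be any Boolean function. Suppose that $m2^{-j}\to0$ and $(M-m)\mu_j\to\infty$ for some $j=j(n)$. Then w.h.p. a posterior sample outputs True on a fresh input.

*Proof.* See Appendix B.4. ∎

Consider the fully expressive width $M=2^{n-1}$. For $0\le\lambda\le0.01$, the range of the original experiments, $M\mu_j$ grows exponentially at $j=\lceil0.851n\rceil$. Thus $2^{0.85n}$ examples do not suffice even for $f(x)=x_1$.

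For $\ln n\le\lambda\le(1-\varepsilon)(\ln M)/k$, take $j=\lfloor(1+\varepsilon/2)k\rfloor$. Then $M\mu_j\ge Me^{-\lambda(j+1)}/(2e^2)\to\infty$. If $k/\ln\ln n\to\infty$, part (b) applies to every $m=O(m^*)$. So the critical weight decay is $n\ln2/k$.

### 4.4 The training time

The prior gives the zero network probability $1-o(1)$ when $De^{-\lambda}\to0$. We start the chain there. Let $\tau$ be the first time it reaches a teacher network.

**Theorem 4.4 (Transition at class balance).** Let $f$ be spread with $r=0$, and assume
$$M\ge2kK,\qquad\lambda\ge k^3\ln D,\qquad\frac{\kappa}{\lambda K}\to\infty,\qquad\kappa\le k\lambda K,\qquad m\ge k^4K\ln n .$$
Put $c_*=\ln(1+w)$. The following hold w.h.p. over the data and the chain.

(a) If $c<c_*$, then $\ln\tau=(1+o(1))\lambda k$.

(b) If $c>c_*$, then $\ln\tau=(\rho+o(1))\lambda K$, where $\rho=1-c_*/c$. For each fixed $\varepsilon>0$, during the first $e^{(\rho-\varepsilon)\lambda K}$ steps the population loss never falls more than $o(1)$ below that of the constant True.

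*Proof.* See Appendix C. ∎

For $w=1$ the two cases are $p<1/2$ and $p>1/2$. Take $k=\lfloor\log_2n\rfloor$ and the smallest permitted $M$ and $\lambda$. Training then takes $\exp(O(\ln^5n))$ steps in the first case and more than $e^n$ steps in the second.

When positives are the majority, the chain first switches on an empty row and predicts True everywhere. A correct clause now costs norm and changes no prediction. Leaving the constant pays only when the clauses still missing have mass below $c_*$. By Proposition 3.2, this requires a fraction $\rho$ of the teacher to appear with no help from the loss.

The teacher networks have prior probability $\Pi=e^{-(1+o(1))\lambda K}$, so part (b) reads $\tau=\Pi^{-\rho+o(1)}$. Training improves on blind sampling from the prior only by a fixed power. Yet the stationary law of the chain has vanishing training loss, because a teacher network has energy $o(\kappa)$. Choosing $w>e^c-1$ puts the same target in the fast phase.

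## 5 Discussion

For spread targets the three questions have different answers. The norm is an optimal inductive bias. The posterior inherits this bias when weight decay offsets the number of rows in which a clause can be placed. Whether training reaches the posterior in reasonable time depends on the class balance, at which the sample threshold shows no transition.

**Limitations.** The results are asymptotic, fix $\beta=+1$, and do not cover parity, which is not spread. Theorem 4.4 treats one clause width at low temperature and uses a factor of order $k^4$ more data than $m^*$. It starts from the zero network rather than from uniform ternary weights. The case $c=c_*$ is not resolved.

**Future directions.** It would be useful to know whether local training can work at $m^*$ itself, and whether memorising the data offers a way around the barrier. Whether continuous networks show a similar dependence on class balance is also open.

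## References

Alexander, Y., Slutzky, Y., Ran-Milo, Y., and Cohen, N. Do neural networks need gradient descent to generalize? A theoretical study. Preprint, 2025.

Arratia, R., Goldstein, L., and Gordon, L. Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.*, 1989.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. Occam's razor. *Inform. Process. Lett.*, 1987.

Bovier, A. and den Hollander, F. *Metastability: A Potential-Theoretic Approach*. Springer, 2015.

Bronstein, I., Brutzkus, A., and Globerson, A. On the inductive bias of neural networks for learning read-once DNFs. *UAI*, 2022.

Györgyi, G. First-order transition to perfect generalization in a neural network with binary synapses. *Phys. Rev. A*, 1990.

Håstad, J. Almost optimal lower bounds for small depth circuits. *STOC*, 1986.

Jackson, J., Lee, H., Servedio, R., and Wan, A. Learning random monotone DNF. *Discrete Appl. Math.*, 2011.

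Jerrum, M. Large cliques elude the Metropolis process. *Random Struct. Algorithms*, 1992.

Lovig, M. and Zadik, I. On the MCMC performance in Bernoulli group testing and the random max-set cover problem. arXiv:2410.09231, 2024.

Mingard, C., Valle-Pérez, G., Skalse, J., and Louis, A. Is SGD a Bayesian sampler? Well, almost. *JMLR*, 2021.

Mingard, C., Seier, L., Göring, N., Badelita, A.-V., London, C., and Louis, A. Characterising the inductive biases of neural networks on Boolean data. arXiv:2505.24060, 2025.

Nguyen, M.-T. and Barbier, J. Sharp feature-learning transitions and Bayes-optimal neural scaling laws in extensive-width networks. arXiv:2605.10395, 2026.

Niles-Weed, J. and Zadik, I. It was "all" for "nothing": sharp phase transitions for noiseless discrete channels. arXiv:2102.12422, 2021.

Sellie, L. Exact learning of random DNF over the uniform distribution. *STOC*, 2009.

Truong, L. V., Aldridge, M., and Scarlett, J. On the all-or-nothing behavior of Bernoulli group testing. *IEEE J. Sel. Areas Inf. Theory*, 2020.

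## A Utility lemmas

All estimates are uniform over the clauses and families involved. Constants may depend on $r$, the $c_j$, $\alpha$, $\varepsilon$ and $w$. There are at most $(2n+2)^R$ families of norm at most $R$, since each can be written as a string of literals, separators and blanks.

**Lemma A.1.** A teacher with independent uniform clauses is spread w.h.p.

*Proof.* For $|V|=i$, let $t\ge2$ be the least integer exceeding $\max\{1,sk^{-10i}\}$. The probability that some such $V$ lies in $t$ clauses is at most
$$n^i(es/t)^t(2k/n)^{it}\le n^i(2ek^{11}/n)^{2i}.$$
The sum over $i\ge1$ is $o(1)$. ∎

From now on $f$ is spread.

**Lemma A.2 (Partners).** Let $|C|\le1.3k$. At most one $T\in f$ shares more than $0.7k$ variables with $C$. We call it the *partner* of $C$. The other teacher clauses that meet $C$ satisfy
$$\sum_T2^{-|\operatorname{var}T\setminus\operatorname{var}C|}=O(k^{-9}).$$

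*Proof.* Let $i_0$ be least with $sk^{-10i_0}<2$. Then $k^{10(i_0-1)}\le s$, so $i_0=o(k)$. Two teacher clauses share fewer than $i_0$ variables, whereas two partners would share more than $0.1k$.

For $1\le i<i_0$, at most $|C|^isk^{-10i}$ clauses share exactly $i$ variables with $C$. Together they contribute at most $s2^{-k}\sum_{i\ge1}(2|C|k^{-10})^i=O(k^{-9})$. At most $|C|^{i_0}\le k^2s^{1/5}$ clauses share $i_0$ or more. Each of them other than the partner contributes at most $2^{-0.3k}$. ∎

Each summand bounds both $P(T)$ and $P(T\mid C)$. A teacher clause is its own partner.

Let $x^T$ be $x$ with the variables of $T$ overwritten so that $T$ fires. Given $B\subseteq f$ and an event $Q$, define
$$\mathrm{in}(Q)=\sum_{T\in B}P(T)\,P(x\notin Q,\ x^T\in Q),\qquad\mathrm{out}(Q)=\sum_{T\in B}P(T)\,P(x\in Q,\ x^T\notin Q).$$

**Lemma A.3 (Decoupling).**
$$-\mathrm{in}(Q)-O(k^{-9})\le P(Q,f_B=0)-e^{-c(B)}P(Q)\le\mathrm{out}(Q)+O(k^{-9}).$$
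In particular, $P(f_B=0)=e^{-c(B)}+O(k^{-9})$.

*Proof.* Let $N$ count the clauses of $B$ that fire, and put $u(z)=\mathbb E[1_Q(1-z)^N]$ for $z\in[0,1]$. Then
$$-u'(z)=\sum_{T\in B}P(T)\,\mathbb E\big[1_Q(x^T)(1-z)^{N(x^T)-1}\big].$$
We have $N(x^T)-1=N(x)$ unless $T$ fires at $x$, or another clause meeting $T$ fires at $x$ or $x^T$. By Lemma A.2 this has probability $O(k^{-9})$. Hence $u'+c(B)u$ lies between the two stated bounds. Multiply by $e^{-c(B)(1-z)}$ and integrate over $[0,1]$. ∎

**Lemma A.4 (Labels inside a clause).** Let $|C|\le1.3k$ have partner $T$, and put $q=P(T\mid C)$. Put $q=0$ if there is no partner. Then
$$P(f=0\mid C)=(1-q)e^{-c}+o(1),\qquad P(T\text{ is the only teacher clause to fire}\mid C)=qe^{-c}+o(1).$$

*Proof.* By Lemma A.2, given $C$, the clauses other than $T$ that meet $C$ or $T$ fire with total probability $o(1)$. The remaining clauses are independent of $C$ and $T$ and have mass $c+o(1)$. Apply Lemma A.3 to them. ∎

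**Lemma A.5 (Switching).** Let all clauses of $g$ have width at most $1.3k$. Then $\mathrm{out}(g=1)=O(k^{-9})$. If no clause of $g$ imitates a member of $B$, then also $\mathrm{in}(g=1)=O(k^{-9})$.

*Proof.* Order $g$, and let $\pi_C$ be the probability that $C$ is its first clause to fire. Thus $\sum_C\pi_C\le1$. Overwriting $T$ turns $g$ off only if that first clause meets $T$. So
$$\mathrm{out}(g=1)\le\sum_C\pi_C\sum_{T\text{ meets }C}P(T)=O(k^{-9}).$$

For the second claim, expose the variables outside $T$. If $g(x)\ne g(x^T)$, some clause of $g$ is not yet falsified, and the first such clause $C$ meets $T$. Given that $C$ is the first unfalsified clause, it is the first to fire with probability $2^{-|\operatorname{var}C\cap\operatorname{var}T|}$. So it is the first unfalsified clause with probability at most $2^{|\operatorname{var}C\cap\operatorname{var}T|}\pi_C$. Therefore
$$\mathrm{in}(g=1)\le\sum_C\pi_C\sum_{T\in B\text{ meets }C}2^{-|\operatorname{var}T\setminus\operatorname{var}C|}\le O(k^{-9})+2^{-d}.\qquad∎$$

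*Proof of Proposition 3.2.* The clauses wider than $1.3k$ fire with total probability at most $kK2^{-1.3k}=O(k^{-9})$. Discard them and combine Lemmas A.3 and A.5. ∎

## B Results on interpolating networks

### B.1 The cost of replacing teacher clauses

Let $m=\lfloor\alpha2^kk\ln n\rfloor$ with $\alpha>0$ fixed. With $z=e^{-t}$, differentiation gives
$$\psi'(t)=-e^{t-c}\ln(1-z)>0,\qquad\psi''(t)=-e^{t-c}\Big(\ln(1-z)+\frac z{1-z}\Big)<0 .$$
For a given mass, a subfamily of $f$ is largest when it takes the widest clauses first. The resulting bound on $|B|2^{-k}$ is piecewise linear in the mass, with corners $(t_j,a_j)$. Since $-\psi$ is convex,
$$|B|2^{-k}-\alpha\psi(c(B))\le G(\alpha)+o(1)\qquad\text{for all }B\subseteq f.\tag{1}$$
Note also that $G(\alpha^*)=0$.

A *refinement* of $T\in f$ is a clause of width at most $1.3k$ that contains all literals of $T$. By Lemma A.2, a clause refines at most one $T$. A clause that refines none is *foreign*.

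**Lemma B.1.** There are a constant $J$ and a sequence $\eta\to0$ such that, w.h.p., every foreign clause $C$ that fires on no negative example is *weak*, meaning
$$|C|\ge k-J\qquad\text{and}\qquad P(C\wedge T)\le\eta2^{-k}\quad\text{for all }T\in f.$$

*Proof.* A foreign clause with $|C|\le1.3k$ has $q\le1/2$. By Lemma A.4 it avoids all negative examples with probability at most $\exp(-m2^{-|C|}e^{-c}/3)$. For large $J$, a union bound excludes the at most $(2n+1)^k$ clauses of width below $k-J$.

Now fix $i$. If $P(C\wedge T)\ge2^{-k-i}$, then $|C|\le k+i$ and $C$ has at most $i$ literals outside $T$. There are at most $s2^{k+r}(2n+1)^i=e^{o(k\ln n)}$ such clauses. Each foreign one survives with probability $e^{-\Omega(k\ln n)}$. So w.h.p. none survives. This holds for every fixed $i$, and hence for some $i\to\infty$. ∎

Let $\mathcal E$ be the following event, where $\gamma=\alpha e^{-c}2^{-r-1}$.

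- For all $A\subseteq f$, $P_S(f_A=0)=e^{-c(A)}+o(1)$.
- Every $T\in f$ is the only teacher clause to fire on at least $\gamma k\ln n$ examples.

It holds w.h.p. by Lemmas A.3 and A.4 and Chernoff bounds, because $s=o(m)$ and $\ln s=o(k\ln n)$. We say that $(B,g)$ *fits* if $f_{f\setminus B}\vee g$ interpolates $S$.

**Lemma B.2.** Fix $B\subseteq f$ with $b=|B|$, and a family $g$ of at most $3s$ weak clauses.

(a) $\Pr(\mathcal E,\ (B,g)\text{ fits})\le\exp(-m\psi(c(B))+o(m))$.

(b) For a small constant $\delta_0>0$, if $1\le b\le\delta_0s$ and $|g|\le3b$, this probability is at most $n^{-4bk}$.

*Proof.* (a) Since $\psi(t)\to0$ as $t\to0$, we may assume that $c(B)$ is bounded away from zero. Let $A=f\setminus B$. Let $g'$ consist of $A$ and the clauses of $g$ of width at most $1.3k$. The omitted clauses fire with total probability $o(1)$.

The family $g'$ has $O(2^k)$ clauses, each of probability $O(2^{-k})$. By Lemma A.2 and weakness, both $\mathrm{in}(g'=0)$ and $\mathrm{out}(g'=0)$ are at most
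$$\sum_{C\in g'}\ \sum_{T\in B\text{ meets }C}\big(P(C)P(T)+P(C\wedge T)\big)\le\sum_{C\in g'}\big(O(k^{-9})P(C)+\eta2^{-k}\big)=o(1).$$
Put $U_0=\{f=0\}$, $U_1=\{f_A=0,f_B=1\}$ and $v=P(g=1\mid f_A=0)$. By Lemma A.3, both $P(g=1\mid U_0)$ and $P(g=1\mid U_1)$ equal $v+o(1)$.

Condition on which examples lie in $U_0$ and which in $U_1$. On $\mathcal E$ their numbers satisfy $m_0\sim me^{-c}$ and $m_0+m_1\sim me^{c(B)-c}$. For such counts, the conditional probability of fitting is at most
$$(1-v+o(1))^{m_0}(v+o(1))^{m_1}\le\exp\Big(-(m_0+m_1)\,h\Big(\frac{m_0}{m_0+m_1}\Big)+o(m)\Big).$$
This is the stated bound.

(b) Let $U$ be the event that exactly one teacher clause fires and that it lies in $B$. Then $P(U)=\Omega(b2^{-k})$. For $C\in g$, Lemma A.2 and weakness give
$$P(C,U)\le2^{J-k}(c(B)+o(1)).$$
(For $|C|>1.3k$ this is trivial.) So $P(g=1\mid U)\le O(\delta_0)+o(1)\le e^{-4/\gamma}$ when $\delta_0$ is small. On $\mathcal E$ at least $\gamma bk\ln n$ examples lie in $U$, and $g$ must fire on all of them. Conditioning on which examples lie in $U$ gives the bound. ∎

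**Proposition B.3.** If $\alpha>\alpha^*$, there is a constant $\zeta\in(0,1)$ with the following property. W.h.p., every fitting pair $(B,g)$ with $B\neq\emptyset$ and $g$ foreign satisfies $\|g\|>(1+\zeta)k|B|$.

*Proof.* Choose $\zeta$ with $1+\zeta<\alpha/\alpha^*$, and write $b=|B|$. By Lemma B.1 we need only consider weak $g$. A violating pair then has $|g|\le3b$.

For each $b\le\delta_0s$ there are at most $s^b(2n+2)^{2bk}\le n^{3bk}$ violating pairs. By Lemma B.2(b) their total probability is at most $\sum_{b\ge1}n^{-bk}=o(1)$.

For each $b>\delta_0s$ there are at most $\exp((1+\zeta)bk\ln n+o(m))$ pairs. Applying (1) at $\alpha^*$ gives $m\psi(c(B))\ge(\alpha/\alpha^*)bk\ln n-o(m)$. By Lemma B.2(a) their total probability is $e^{-\Omega(m)}$. ∎

### B.2 Proof of Theorem 4.1

Further examples only remove interpolators, so we may use Proposition B.3 with $\alpha=(1+\varepsilon)\alpha^*$.

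Let $\mathcal A$ be the multiset of active clauses of an interpolating network. Let $B$ be the set of teacher clauses with no refinement in $\mathcal A$, and let $g$ be the foreign part of $\mathcal A$. Replacing a refinement by its teacher clause preserves interpolation, so $(B,g)$ fits.

If $B\ne\emptyset$, then $\|\mathcal A\|\ge\|f\setminus B\|+\|g\|>\|f\|$, because $\|B\|\le(k+r+1)|B|$. If $B=\emptyset$, then $\|\mathcal A\|\ge\|f\|$, with equality only for $\mathcal A=f$. ∎

### B.3 Proof of Theorem 4.2

Regard $f$ as an ordered list of clauses. We first show that
$$H(f\mid S)=(G(\alpha)+o(1))\,2^kk\ln n.\tag{2}$$

*Upper bound.* The entropy is at most the expected logarithm of the number of interpolating lists with the prescribed widths. Fix a spread $f$. Each such list gives a fitting pair $(B,g)$ as above, now with $|g|\le|B|$. Each pair arises from at most $(s+s(2n+1)^r)^s=e^{o(m)}$ lists.

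Restrict to $\mathcal E$ and the event of Lemma B.1. By Lemma B.2(a) and (1), the expected number of lists is at most
$$e^{o(m)}\sum_B\exp\big(|B|k\ln n-m\psi(c(B))\big)\le\exp\big(G(\alpha)2^kk\ln n+o(m)\big).$$
Apply Markov's inequality. The exceptional events, including a teacher that is not spread, contribute $o(m)$, since the logarithm is always $O(m)$.

*Lower bound.* Let $B$ consist of the clauses of width at least $k+j$, and reveal $A=f\setminus B$. In both ensembles $H(B\mid A)=(1+o(1))|B|k\ln n$. In the read-once case this holds because $\Omega(n)$ variables remain available when $j\le r$. Each label reveals at most $H(f(x)\mid f_A(x))=\psi(t_j)+o(1)$. Hence $H(f\mid S)\ge(a_j-\alpha\psi(t_j)-o(1))2^kk\ln n$ for every $j$, which proves (2).

Write $S_m$ for the first $m$ examples. Then
$$H(f(x)\mid x,S_m)=H(f\mid S_m)-H(f\mid S_{m+1}),$$
and the left side is non-increasing in $m$. It is therefore squeezed between the left and right difference quotients of (2). So it converges to $-G'(\alpha)=\psi(t_j)$ when the maximiser is unique.

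For $\alpha<\alpha^*$ every maximiser has $j\le r$, so the conditional entropy is at least $\psi(t_r)-o(1)$. Fano's inequality then bounds the test error below. For $r=0$ the limit is $\psi(c)=h(p)$, which is also the limit of $H(f(x))$. ∎

### B.4 Proof of Theorem 4.3

(a) Put $Z=(1+2e^{-\lambda})^n\in[1,2]$. Summing over the inactive rows, an active multiset $\mathcal A$ has weight at most
$$\frac{M!}{(M-|\mathcal A|)!}\,Z^{M-|\mathcal A|}e^{-\lambda\|\mathcal A\|},$$
with equality for $\mathcal A=f$. Define $B$ as in Appendix B.2 and let $b=|B|$. Since $|\mathcal A|\ge s-b$ and $M\ge2s$, the weight of $\mathcal A$ relative to $f$ is at most
$$4^bM^{|\mathcal A|-s}e^{-\lambda(\|\mathcal A\|-\|f\|)}.$$

Select one refinement of each $T\notin B$. Let $y$ be the total number of extra literals in these refinements, and let $R$ be the norm of the unselected clauses. W.h.p., for every interpolating $\mathcal A$, Proposition B.3 gives $R\ge(1+\zeta)bk$, and Lemma B.1 gives $|\mathcal A|-s\le R/(k-J)-b$. The logarithm of the relative weight is therefore at most
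$$-\lambda y-\Big(\lambda-\frac{\ln M}k\Big)(R-bk)+o(\lambda R)\le-\Omega(\lambda(y+R)).$$
At most $(s+1)^R(2ns)^y(2n+2)^R$ multisets have given $y$ and $R$. Since $\lambda/\ln(ns)\to\infty$, the sum over $(y,R)\ne(0,0)$ is $o(1)$.

(b) Let $x$ be the fresh input. Among the clauses of width $j$ that fire at $x$, the expected fraction that fire on some example is at most $m2^{-j}$. So w.h.p. at least half of them fire on no example.

Under the prior the rows are independent. Condition on interpolation, and on the index of the first active row that fires on each positive example. This is a product event over the rows, and it names at most $m$ of them. Every other row is only required not to be active and firing on certain examples. These rows remain independent, and each is active and fires at $x$ with probability at least $\mu_j/2$. Thus $f_\theta(x)=0$ has probability at most $e^{-(M-m)\mu_j/2}$. ∎

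## C Results on Metropolis–Hastings training

We assume the hypotheses of Theorem 4.4. At most $(D+1)^\ell$ states lie within Hamming distance $\ell$ of a given state. The chain is reversible with respect to $e^{-E}$, which gives two standard bounds.

First, $\Pr_\theta(\theta_t=\theta')\le e^{E(\theta)-E(\theta')}$ for every $t$. Hence
$$\Pr\nolimits_\theta(\text{the chain visits }Y\text{ within }N\text{ steps})\le(N+1)\sum_{\theta'\in Y}e^{E(\theta)-E(\theta')}.\tag{3}$$

Second, the mean hitting time of $Y$ is at most the effective resistance from $\theta$ to $Y$ times the total weight outside $Y$ (Bovier & den Hollander, 2015, Chapter 7). An edge has conductance $\min\{e^{-E(\theta')},e^{-E(\theta'')}\}/D$. So if a path of $\ell$ steps joins $\theta$ to $Y$ with energy at most $E^*$ throughout, then
$$\mathbb E_\theta\tau_Y\le\ell D\sum_{\theta'\notin Y}e^{E^*-E(\theta')}.\tag{4}$$

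### C.1 The slow phase: proof of Theorem 4.4(b)

By Hoeffding's inequality, w.h.p. $|L_S-L|=O(\sqrt{kK\ln n/m})=O(k^{-3/2})$ on all networks of norm at most $4kK$. On these networks, replacing $L_S$ by $L$ changes the energy by $o(\lambda K)$.

Changing the prediction from True to False on a set $Q$ changes $L$ by
$$P(Q)-(1+w)P(Q,f=0).\tag{5}$$

**Lower bound.** Here $p>w(1-p)$. At the zero network, each of the $M$ moves that activates a row lowers the energy. Each of the other $2nM$ moves is accepted with probability $e^{-\lambda}$. So w.h.p. the first accepted move leads to a state $\theta^\circ$ of norm $1$ that computes the constant True.

Let $0<\varepsilon<\rho$ and $R=\lfloor(\rho-\varepsilon/2)K\rfloor$. Consider a network of norm at most $R$ with active clauses $g$. It imitates at most $R/(k-d)$ teacher clauses, so the remaining set $B$ has $c(B)\ge c_*$. By Proposition 3.2,
$$P(g=0,f=0)\le P(g=0,f_B=0)\le\frac{P(g=0)}{1+w}+O(k^{-9}).$$
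By (5), the loss of this network is at least $L(\theta^\circ)-O(k^{-9})$.

Every state of norm exactly $R$ therefore has energy at least $E(\theta^\circ)+\lambda R-o(\lambda K)$. There are $e^{o(\lambda K)}$ such states. By (3), w.h.p. none is visited within $e^{(\rho-\varepsilon)\lambda K}$ steps. The norm changes by at most one per step, so it stays below $R$. This proves the lower bound on $\tau$ and the claim about the loss.

**Upper bound.** Let $E(\theta)\le E(0)\le\kappa$. Then $\|\theta\|_1\le kK$, so at least $s$ rows are zero. To *install* a clause is to write it into a zero row and then activate the row. To *remove* a row is to deactivate it and then erase it. Fix $0<\varepsilon<1-\rho$, and join $\theta$ to a teacher network as follows.

1. Erase the inactive rows and remove all clauses wider than $1.3k$. Call the remaining clauses $g$.
2. Install a set $A_0$ of $\lceil(\rho+\varepsilon)s\rceil$ teacher clauses.
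3. For each $T\notin A_0$ imitated by $g$, install $T$ and remove one of its imitators.
4. Remove the rest of $g$.
5. Install the remaining teacher clauses.

Each round of stage 3 raises the norm by at most $d$ overall. So in stages 1–4 the norm is at most $\|\theta\|_1+(\rho+\varepsilon+o(1))K$. Stage 1 changes $L$ by $O(k^{-9})$, and installing a teacher clause never raises $L$.

At any point of stages 3–4 the network computes $f_A\vee g'$, with $A\supseteq A_0$ and $g'\subseteq g$. The set $B=f\setminus A$ has $c(B)\le c_*$, and no clause of $g''=g\setminus g'$ imitates a member of $B$. Put
$$Q=\{g''=1,\ f_A\vee g'=0\}.$$
Overwriting a clause of $B$ moves an input into $Q$ only by turning $g''$ on or $f_A\vee g'$ off. Lemma A.5 therefore gives $\mathrm{in}(Q)=O(k^{-9})$. By Lemma A.3,
$$P(Q,f=0)=P(Q,f_B=0)\ge\frac{P(Q)}{1+w}-O(k^{-9}).$$
By (5), $L(f_A\vee g')\le L(f_A\vee g)+O(k^{-9})\le L(\theta)+O(k^{-9})$.

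In stage 5, each installation costs $\lambda(k+1)$ and lowers $\kappa L$ by $\Omega(\kappa2^{-k})\gg\lambda k$, by Lemma A.4. The whole path thus has $O(kK)$ steps, norm at most $4kK$, and energy at most $E(\theta)+(\rho+2\varepsilon)\lambda K$.

Let $Y$ consist of the teacher networks and all states of energy below $E(\theta)$. Then
$$\sum_{\theta'\notin Y}e^{E(\theta)-E(\theta')}\le\sum_{\ell\ge0}(D+1)^\ell\min\{1,e^{\kappa-\lambda\ell}\}=D^{O(kK)}=e^{o(\lambda K)}.$$
By (4), $\mathbb E_\theta\tau_Y\le e^{(\rho+3\varepsilon)\lambda K}$. Restart at the state reached in $Y$. Only $D^{O(kK)}$ states have energy at most $E(0)$, so at most that many restarts precede $\tau$. Hence $\mathbb E\tau\le e^{(\rho+4\varepsilon)\lambda K}$, and Markov's inequality finishes the proof. ∎

### C.2 The fast phase: proof of Theorem 4.4(a)

Put $\delta=(1+w)e^{-c}-1>0$, and now let $J$ be a fixed integer with $2^{-J}(1+\delta)\le\delta/2$. Write $\sigma(C)=\kappa2^{-|C|}$ and $\sigma=\kappa2^{-k}$, so that $\sigma\gg\lambda k$. For $A\subseteq f$, the *gain* from adding $C$ to $f_A$ is
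$$\Gamma_A(C)=\kappa\big[P_S(C,f=1,f_A=0)-wP_S(C,f=0)\big].$$
It is additive when $C$ is split into two halves.

**Estimates on the gain.** For each $|C|\le1.3k$, with partner $T$, consider $C$ and its intersections with $\{f=0\}$, $\{f=1\}$, $\{f=1,T=0\}$ and $\{\text{only }T\text{ fires}\}$. These are $e^{O(k\ln n)}$ events $F$. By Bernstein's inequality, w.h.p. they all satisfy
$$\kappa|P_S(F)-P(F)|\le\kappa P(F)/k+O(\kappa k^2\ln n/m)=\kappa P(F)/k+o(\lambda).$$
Fix such a training set. Lemma A.4 gives the following for all $A$ simultaneously:
$$\Gamma_A(C)\le\sigma(C)\big(q\,\mathbf 1[T\notin A]-\delta(1-q)+o(1)\big)+o(\lambda)\qquad\text{if }|C|\le1.3k,\tag{6}$$
$$\Gamma_A(C)=\Omega(\sigma)\qquad\text{if }C\supseteq T,\ T\notin A,\ |C|\le k+1.\tag{7}$$
Passing to a subclause with $\lceil1.2k\rceil$ literals also gives
$$\kappa P_S(C)=o(\lambda)\qquad\text{if }|C|\ge1.2k.\tag{8}$$

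**Lemma C.1 (Learned clauses are stable).** Suppose that the active rows are $A\subseteq f$, possibly with one more clause $C$ that has a partner outside $A$. Any single change to a row of $A$ raises the energy by $\Omega(\sigma)$.

*Proof.* First ignore $C$. Deactivating $T\in A$, adding a literal or flipping a literal uncovers at least one half of $T$. This costs $\Omega(\sigma)$ by (7). Flipping or deleting a literal newly covers a copy of $T$ with one sign reversed. That clause has $q=0$, so covering it costs $\Omega(\sigma)$ by (6). The norm term changes by at most $\lambda$.

In every case the predictions change only inside a clause consisting of at least $k-1$ literals of $T$. The clause $C$ has at least $0.7k-o(k)$ variables outside $T$. By (8), its presence alters these costs by $o(\lambda)$. ∎

Call a state *pure* if its active rows are distinct teacher clauses and all its other weights are zero. Fix a pure state $\theta_A$ with clause set $A\ne f$. Call a state *high* if it lies within distance $2k$ of $\theta_A$ and has energy at least $E(\theta_A)+\lambda(k+\tfrac12)$.

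**Lemma C.2 (New clauses are nearly correct).** Suppose that a state has the rows of $A$ unchanged, exactly one more active clause $C$ with $|C|\le1.3k$, and energy below $E(\theta_A)+\lambda(k+\frac12)$. Then $C$ is compatible with a partner $T\notin A$ and lacks at most $J$ of its literals. Moreover, $|C|<1.2k$ and $\sigma(C)\gg\lambda$.

*Proof.* The energy bound gives
$$\Gamma_A(C)>\lambda(|C|-k+\tfrac12).\tag{9}$$
By (8), $|C|<1.2k$. If $C$ contained a clause of $A$, its gain would be zero and its width at least $k$, contrary to (9).

If the first claim fails, then either $q<2^{-J}$, or $T\in A$ and $q\le1/2$. In both cases (6) gives $\Gamma_A(C)\le-\delta\sigma(C)/3+o(\lambda)$. This contradicts (9) when $|C|\ge k$. It also does so when $|C|<k$, since then $\sigma(C)\gg\lambda k$.

Finally, if $|C|\le k+\log_2k$, then $\sigma(C)\ge\sigma/k\gg\lambda$. Otherwise (6) and (9) give $2\sigma(C)\ge\lambda\log_2k$. ∎

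**Idle and trial states.** Among the states with the rows of $A$ unchanged, we name two kinds.

- In an *idle* state, all other rows are inactive and hold at most $k$ literals in total.
- A *trial* state satisfies the hypotheses of Lemma C.2, and its inactive rows hold at most $J$ literals in total.

Their neighbours all lie within distance $2k$ of $\theta_A$.

Every move from an idle state leads to an idle, trial or high state. Indeed, changing a row of $A$ or writing a $(k+1)$st literal gives a high state. Activating a row gives either a high state or, by Lemma C.2, a clause with at least $k-J$ literals.

From a trial state, three kinds of move raise the energy by at least $\lambda/2$:

- changing a row of $A$, by Lemma C.1;
- adding a literal to an inactive row;
- activating another row. That row has at most $J$ literals, so by (6) it costs $\Omega(\kappa)$, of which $C$ can offset only $O(\sigma)$.

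Every other move leads to an idle, trial or high state.

**Paths to the next pure state.** Let $\tau_A$ be the hitting time of the pure states with $|A|+1$ clauses. From a trial state, erase the inactive rows, add the missing literals of $T$ to $C$, and then delete the extra literals of $C$.

This takes at most $k$ steps, and each lowers the energy. An addition discards a half $C'$ with $q=0$ and $\sigma(C')\ge2^{-J}\sigma(C)\gg\lambda$, so (6) applies. A deletion covers only positive inputs. The chain follows this path with probability at least $D^{-k}$.

From an idle state, erase the inactive rows and install a clause $T\notin A$. The activation lowers the energy by (7). So this path has at most $2k+1$ steps and probability at least $D^{-2k-1}e^{-\lambda k}$.

**Upper bound.** Put $N=\lceil e^{\lambda k}D^{4k}\rceil$ and start at $\theta_A$. If $\tau_A>N$, one of three events occurs.

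1. The chain visits a high state within $N$ steps. By (3) this has probability at most $(N+1)(D+1)^{2k}e^{-\lambda(k+1/2)}\le e^{-\lambda/4}$.
2. Before $\tau_A$, it accepts a rise of at least $\lambda/2$ from a trial state. By the first path, the expected number of steps taken from trial states before $\tau_A$ is at most $kD^k$. So this has probability at most $kD^ke^{-\lambda/2}\le e^{-\lambda/4}$.
3. It stays among idle and trial states for $N$ steps without reaching $\tau_A$. Splitting time into blocks of $2k+1$ steps shows that this has probability at most $e^{-D}$.

The total is $o(1/s)$. The zero network is pure, so applying this $s$ times gives $\tau\le sN=e^{(1+o(1))\lambda k}$ w.h.p.

**Lower bound.** Let $R=k-J-1$. Consider the first state in which the norm equals $R$ or some row is active. It occurs before $\tau$ and has norm at most $R$.

If no row is active, its energy is $E(0)+\lambda R$. Otherwise the single active clause has $q<2^{-J}$, and (6) gives energy at least $E(0)+\Omega(\sigma)\ge E(0)+\lambda R$. There are at most $(D+1)^k=e^{o(\lambda k)}$ such states. By (3), $\tau\ge e^{(1-o(1))\lambda k}$ w.h.p. ∎
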